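# RECOVERING NONLINEAR ELEMENTS WITH MEMORY IN CASCADE SYSTEMS OF ANY LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar discrete-time cascade of unknown nonlinear blocks is identified from its input and output. The number of blocks is arbitrary, each may have its own memory, and none is parametrized. For stable, nondegenerate recursive blocks, invertible in the current input and without pole-zero cancellations, the allocation of the poles and zeros of one linearization among the blocks fixes all hidden signals up to static rescalings. For finite-memory elements invertible in their newest and oldest arguments, the decomposition into prime elements is unique unless some element after the first is a parallel connection. For chains of such elements of memory one, all ambiguities are described. Suppose, finally, that such finite-memory elements have smoothness $p>2$ and memory at most $d$, and that ambiguity is excluded by the above condition or by prior separation of the zeros. Then, for a white input with a positive continuous density and sub-Gaussian noise, all elements are recovered on bounded sets with mean squared error $O(n^{-2p/(2p+d+1)})$. The exponent is optimal and does not depend on the length of the cascade.

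**Key Words**—System identification, block-oriented models, nonlinear elements with memory, cascade factorization, nonparametric regression, rate of convergence.

## 1. Introduction

A block-oriented model describes a process through its parts, although the signals passing between the parts are not measured. Two questions therefore arise. Do the external signals determine the blocks? If they do, how accurately can the blocks be estimated?

Greblicki and Pawlak (1994) considered a static characteristic connected in cascade or in parallel with a linear system. They found that the rate of convergence of their estimate is the same as in the memoryless case. They regarded these connections as components of larger models, and closed by proposing to replace the static characteristic with a nonlinear element having memory. This changes the problem. Two such elements can trade dynamics with each other, so that different cascades have the same input-output map.

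Earlier uniqueness results concern static nonlinearities. Smith and Rugh (1974) studied cascades of filters and powers, and Boyd and Chua (1983) treated one nonlinearity between two filters. For networks of univariate functions, see Vizuete and Hendrickx (2023) and the preprints arXiv:2612.09318 and arXiv:2612.38050. For linear systems, minimal factorizations correspond to invariant subspaces (Bart et al., 1980). In practice, Wiener–Hammerstein models are initialized by distributing the poles and zeros of a linear approximation between the filters (Sjöberg and Schoukens, 2012; Schoukens and Tiels, 2017). Linearizations also give necessary conditions on the structure (Schoukens et al., 2015). In statistics, Horowitz and Mammen (2007) studied compositions of univariate functions. Schmidt-Hieber (2020) obtained rates for general compositions, but for the regression function and not for its hidden components.

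In this paper, we examine cascades of any length in which every block may be nonlinear and dynamic. Section 3 shows that pole-zero allocation is a complete invariant of such a cascade, under nondegeneracy, stability, invertibility and minimality assumptions. Thus infinitely many unknown function values are subject only to a finite ambiguity. Section 4 shows, for finite-memory elements invertible in their two extreme arguments, that even this ambiguity requires a parallel connection. Section 5 proves, for such elements, that the error of the hidden blocks is bounded by a constant times the prediction error, provided that the blocks after the first are prime and not parallel, or that the zeros are separated. This gives the optimal rate of convergence. To our knowledge, these results are new even for two nonlinear elements with memory.

Several ideas are borrowed. The correspondence between factors and invariant structures, and the exchange of neighboring factors, follow the pattern of Ritt's (1922) theory of polynomial decomposition. Invariant foliations are standard in nonlinear control (Krener, 1977; Grizzle, 1985). Our regular elements are smooth analogues of the bipermutive maps of Hedlund (1969). The rectangle construction in Sec. 4 is the Reidemeister figure of web geometry (Aczél, 1965), and the exchange equation is related to a problem of Goursat (1899).

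## 2. Preliminaries

An *element of memory* $d$ is a $C^1$ function $m(u_0,\dots,u_d)$ which transforms a signal $\{U_n\}$ into $\{m(U_n,\dots,U_{n-d})\}$. It is *regular* if it is a diffeomorphism of $\mathbb R$ onto $\mathbb R$ in $u_0$, and also in $u_d$, whenever the other arguments are fixed. Nothing more is required of the middle arguments. A regular element of memory zero is a *rescaling*. We write $A\circ G$ for the cascade in which $G$ acts first.

Let $G$ be regular of memory $g$, and put $u_i=G(x_i,\dots,x_{i+g})$. Then

$$(x_0,\dots,x_{k+g})\mapsto(u_0,\dots,u_k;\ x_{k+1},\dots,x_{k+g})\tag{1}$$

is a diffeomorphism of $\mathbb R^{k+g+1}$. The same holds if the $g$ newest inputs are retained instead of the $g$ oldest. Consequently, $A\circ G$ determines $A$, and it is regular if and only if $A$ is regular. Memories add under composition.

A regular element of positive memory is *prime* if it is not a cascade of two regular elements of positive memory. Every regular element of positive memory is thus a cascade of primes. For a cascade $F=m_r\circ\cdots\circ m_1$, let $G_j=m_j\circ\cdots\circ m_1$. Two cascades with the same $F$ and $r$ are *equivalent* if $\tilde G_j=\varphi_j\circ G_j$ for some rescalings $\varphi_1,\dots,\varphi_{r-1}$. No experiment can distinguish equivalent cascades.

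Let $F$ be regular of memory $L\ge1$. A *state* is a vector $s=(x_1,\dots,x_L)$ of past inputs. For $y\in\mathbb R$, solve $F(x_0,s)=y$ and put

$$T_ys=(x_0,\dots,x_{L-1}).$$

Each $T_y$ is a diffeomorphism of $\mathbb R^L$. For $\theta=(y_1,\dots,y_k)$, let $T_\theta=T_{y_k}\circ\cdots\circ T_{y_1}$. If $k\le L$, the $k$ newest coordinates of $T_\theta s$ depend diffeomorphically on $\theta\in\mathbb R^k$. In particular, any state can be steered to any other. A *word* is a finite composition of maps $T_y^{\pm1}$.

An *invariant foliation* is a field of subspaces $W(s)\subset\mathbb R^L$ which is locally the kernel of the differential of a $C^1$ submersion, and satisfies

$$DT_y(s)W(s)=W(T_ys).\tag{2}$$

Any field satisfying (2) has constant dimension. It is therefore an invariant foliation if it is locally the common kernel of the differentials of some family of $C^1$ functions. In particular, intersections of invariant foliations are invariant foliations.

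Suppose that $F=A\circ G$, where $A,G$ are regular of memories $a\ge1$ and $g\ge0$. Let $S_y$ be the state maps of $A$, and let $\pi_G(s)=(u_1,\dots,u_a)$. Then

$$\pi_G\circ T_y=S_y\circ\pi_G,\tag{3}$$

so $W_G=\ker d\pi_G$ is an invariant foliation of dimension $g$.

**Lemma 1.** *(a) If $F=A\circ G=C\circ H$ are two such decompositions and $W_H\subset W_G$, then $G=E\circ H$ for a regular $E$.*

*(b) Every invariant foliation of dimension $w$, $0<w<L$, equals $W_G$ for a decomposition $F=A\circ G$ into regular elements in which $G$ has memory $w$.*

*Proof.* (a) Let $H$ have memory $h\le g$. By (1), the fibers of $\pi_H=(v_1,\dots,v_{L-h})$ are connected, and $G(x_1,\dots,x_{g+1})$ is a $C^1$ function of $v_1,\dots,v_{L-h}$. With $x_1,\dots,x_{g+1}$ fixed, the $v_i$ with $i>g-h+1$ can take arbitrary values. Hence this function depends only on $v_1,\dots,v_{g-h+1}$, and it is the required $E$. Part (b) is proved in Appendix A. ∎

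## 3. Identification of a Cascade from Its Linearization

In this section, the blocks may have infinite memory. Let $U^0=X$ be the input, let $U^r$ be the output, and let

$$U^j_n=m_j(U^{j-1}_n,\dots,U^{j-1}_{n-d_j};\ U^j_{n-1},\dots,U^j_{n-q_j}),\qquad j=1,\dots,r,\tag{4}$$

where the $m_j$ are $C^1$ functions and $d_j,q_j\ge0$. This form includes static characteristics, rational filters and nonlinear autoregressions.

An *operating point* is a constant solution $U^j_n=c_j$, with $c_0=c$. The linearization of block $j$ at this point has the transfer function $P_j(z)/Q_j(z)$, where $z$ is the delay and $Q_j(0)=1$. Fix an open interval $I\ni c$, which may be the positive half-line. A *test input* has values in $I$ and equals $c$ for all but finitely many $n$. The system starts from the operating point. We assume:

- **(A1)** Along the response to every test input, the derivatives of $m_j$ with respect to $U^{j-1}_n$, to $U^{j-1}_{n-d_j}$ and, if $q_j>0$, to $U^j_{n-q_j}$ are nonzero.
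- **(A2)** For every test input, $U^j_n\to c_j$ as $n\to\infty$.
- **(A3)** The polynomials $P=\prod_jP_j$ and $Q=\prod_jQ_j$ have no common zero.

For cascades of regular finite-memory elements, these assumptions hold automatically with $I=\mathbb R$.

**Theorem 1.** *Let two cascades of $r$ blocks satisfy (A1)–(A3) with the same $I$ and $c$, and let them have the same output for every test input. Suppose that, for each $j$, $\tilde Q_j=Q_j$ and $\tilde P_j$ is a constant multiple of $P_j$. Then, at every test input, the gradients of $U^j_n$ and $\tilde U^j_n$ with respect to the input values are proportional.*

*If, moreover, $I=\mathbb R$ and every $m_j$ and $\tilde m_j$ maps $\mathbb R$ onto $\mathbb R$ in its first argument, then*

$$\tilde U^j_n=\varphi_j(U^j_n)$$

*for all test inputs and all $n$, where the $\varphi_j$ are rescalings.*

*Proof.* The overall transfer functions agree. After multiplying the hidden signals of the second cascade by constants, we may therefore assume that $\tilde P_j=P_j$. Fix a test input with $X_n=c$ for $n\le0$. Infinitesimal perturbations $v^{2j}$ of the signals $U^j$ obey

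$$v^{2j-1}=\mathbf P_jv^{2j-2},\qquad v^{2j-1}=\mathbf Q_jv^{2j},\qquad j=1,\dots,r,\tag{5}$$

where the odd-numbered sequences are auxiliary. Here $\mathbf P_j,\mathbf Q_j$ are doubly infinite lower triangular matrices with $d_j$ and $q_j$ subdiagonals. By (A1), their main and lowest diagonals contain no zeros. Their rows agree with those of $P_j(z),Q_j(z)$ for $n\le0$, and by (A2) they approach those rows as $n\to\infty$.

These matrices are invertible on the space $\mathcal L$ of sequences vanishing in the remote past. Thus any one component determines a solution of (5) in $\mathcal L$. Take the solution for the second cascade with $\tilde v^0=v^0$. Then $\tilde v^i=M_iv^i$, where the $M_i$ are invertible lower triangular matrices, $M_0$ and $M_{2r}$ are the identity, and

$$M_{2j-1}\mathbf P_j=\tilde{\mathbf P}_jM_{2j-2},\qquad\tilde{\mathbf Q}_jM_{2j}=M_{2j-1}\mathbf Q_j.\tag{6}$$

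We shall show that every $M_i$ is diagonal.

Let $P_i^-,Q_i^-$ be the products of the polynomials in the equations upstream of $v^i$. Define $P_i^+,Q_i^+$ similarly downstream, and put $\Pi_i=P_i^-Q_i^+$. For any sequence $\zeta$, the sequences $\Pi_i\zeta$ solve the constant-coefficient version of (5). Conversely, every solution of that version satisfies $Q_i^-v^i=P_i^-v^0$ and $P_i^+v^i=Q_i^+v^{2r}$. Choosing polynomials with $\alpha Q+\beta P=1$, we get

$$v^i=\Pi_i(\alpha v^0+\beta v^{2r}).\tag{7}$$

For arbitrary sequences, (7) holds up to a finite linear combination of present and delayed residuals of the constant-coefficient equations.

First, we show that the rows of $M_i$ are finitely supported. Let $v^i=P_i^-\zeta$, with $\zeta$ finitely supported far enough in the past. All upstream signals are then polynomial multiples of $\zeta$. They vanish before the coefficients begin to vary, so they satisfy the upstream equations of both cascades. Hence $\tilde v^i=v^i$. If $v^i=Q_i^+\zeta$, the same argument applies to the downstream signals, because $\tilde v^{2r}=v^{2r}$. Since $P_i^-$ and $Q_i^+$ are coprime, Bezout's identity gives an $n_0$, which we take larger than all the orders, such that

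$$M_iv=v\quad\text{for every }v\in\mathcal L\text{ vanishing for }n>-n_0.\tag{8}$$

This proves the assertion about the rows.

Next, we show that the columns are finitely supported. Let $v$ be the solution in $\mathcal L$ for which $v^i$ is a unit pulse. There is a two-sided solution $\hat v$ of (5) which agrees with $v$ for large $n$ and has $\hat v^i\equiv0$. Indeed, moving away from position $i$, each new component is either given explicitly or obtained by running a recursion backward in time. The latter is possible because the lowest diagonals have no zeros.

By (7), $\hat v^l=\Pi_l\zeta$ for $n\le0$ and all $l$. Cutting off $\zeta$ in the remote past gives a solution $\check v$ in $\mathcal L$ which agrees with $\hat v$ for $n>-n_0$. By (8), $M_i\check v^i=\check v^i$. All components of $v-\check v$ are finitely supported.

Let $\tilde v$ be the solution for the second cascade corresponding to $v-\check v$. Its two end components vanish for large $n$. By (7) and the convergence of the coefficients, $\mu_n=\max_l|\tilde v^l_n|$ satisfies

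$$\mu_n\le o(1)\max_{n-K\le t\le n}\mu_t$$

for a fixed $K$. Hence $\mu_n$ decays faster than any exponential. A sequence with this decay which satisfies $\tilde{\mathbf Q}_jw=0$ for large $n$ vanishes for large $n$, since the backward recursion has bounded coefficients. Proceeding downstream from $\tilde v^0$, we find that all components of $\tilde v$ are finitely supported. So is the column $M_iv^i=\tilde v^i+\check v^i$.

Suppose now that $M_{2j-2}$ is diagonal. If $(n,k)$ is the leftmost nonzero entry in row $n$ of $M_{2j-1}$, then $M_{2j-1}\mathbf P_j$ has a nonzero entry at $(n,k-d_j)$. The first equation in (6) forces $k=n$. Thus $M_{2j-1}$ is diagonal. If $(l,k)$ is the lowest nonzero entry in column $k$ of $M_{2j}$, then $\tilde{\mathbf Q}_jM_{2j}$ has a nonzero entry at $(l+q_j,k)$. The second equation forces $l=k$. By induction, all the $M_i$ are diagonal, and the gradients are proportional.

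Under the additional assumptions, $U^j_n$ and $\tilde U^j_n$ are diffeomorphisms of $\mathbb R$ in $X_n$. In the coordinates $(X_1,\dots,X_{n-1},U^j_n)$, we therefore have $\tilde U^j_n=\varphi_{j,n}(U^j_n)$. Setting $X_1=\dots=X_{n-1}=c$ shows that $\varphi_{j,n}=\varphi_{j,1}$. ∎

**Corollary.** *Up to rescalings of the hidden signals, at most*

$$\frac{(d_1+\dots+d_r)!}{d_1!\cdots d_r!}\cdot\frac{(q_1+\dots+q_r)!}{q_1!\cdots q_r!}$$

*cascades of given orders satisfy all the assumptions on a single cascade in Theorem 1 and have a given input-output map.*

Indeed, the map determines $P/Q$, and this number bounds the number of allocations of its zeros and poles. Stable linear filters with distinct real zeros and poles attain the bound.

*Remark 1:* Suppose that the derivatives in (A1) are nonzero at the operating point, and that $Q$ has no zeros in $|z|\le1$. Small inputs then keep all signals near that point, so (A1) and (A2) hold for a short interval $I$. If all blocks are real analytic, linear dependence of the gradients extends to inputs of any size by analytic continuation. No global monotonicity is needed for this conclusion.

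## 4. Cascade and Parallel Connections

We return to regular finite-memory elements and ask when more than one allocation can occur. An element $F$ of memory $L\ge1$ is called *parallel* if

$$F=\psi\big(F_1(x_0,\dots,x_{L-1})+F_2(x_1,\dots,x_L)\big)\tag{9}$$

for a rescaling $\psi$ and $C^1$ functions $F_1,F_2$. It then consists of two branches of shorter memory, one of them delayed, whose sum is rescaled.

Write a state as $s=(\xi,x_L)$. Given $\eta=(y,y',y'')$, find $x_0,x_0',x_L'$ from

$$F(x_0,\xi,x_L)=y,\qquad F(x_0',\xi,x_L)=y',\qquad F(x_0,\xi,x_L')=y''.$$

The value at the fourth corner of this rectangle is denoted by

$$R_F(s,\eta)=F(x_0',\xi,x_L').$$

It is a $C^1$ function, and by construction

$$T_{R_F(s,\eta)}T_{y''}^{-1}T_ys=T_{y'}s.\tag{10}$$

Let $F=A\circ G$, with $A$ of memory $a\ge1$. Then $x_0$ enters only $u_0$, and $x_L$ enters only $u_a$. A rectangle for $F$ is thus mapped to a rectangle for $A$, and

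$$R_F(s,\eta)=R_A(\pi_Gs,\eta).\tag{11}$$

Hence $R_F$ is computed from the input-output map alone, and yet it factors through every hidden signal.

**Lemma 2.** *$R_F$ does not depend on $s$ if and only if $F$ is parallel. In that case, $\psi$ can be chosen so as to depend only on $R_F$.*

*Proof.* For (9), we have $R_F=\psi(\psi^{-1}(y')+\psi^{-1}(y'')-\psi^{-1}(y))$.

Conversely, let $R_F=R(\eta)$, and define $\alpha*\beta=R(0,\alpha,\beta)$. Let $x^*=x^*(\xi)$ solve $F(x^*,\xi,0)=0$. Then

$$F(x_0,\xi,x_L)=F(x_0,\xi,0)*F(x^*,\xi,x_L).\tag{12}$$

For fixed $\xi$, the two factors are coordinates in the $(x_0,x_L)$ plane. So $*$ is a diffeomorphism in each argument, has the identity $0$, and satisfies

$$R(e*f,\ e'*f,\ e*f')=e'*f'$$

for all real $e,f,e',f'$. Substitute $(0,\beta,\alpha,\beta*\gamma)$ and then $(\beta,0,\alpha*\beta,\gamma)$ for $(e,f,e',f')$. The left-hand sides coincide, so $*$ is associative.

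Let $\lambda(\alpha)=\partial_\beta(\alpha*\beta)|_{\beta=0}\neq0$. Differentiating the associative law at $\gamma=0$ gives $\lambda(\alpha*\beta)=\lambda(\beta)\,\partial_\beta(\alpha*\beta)$. Hence $\chi(t)=\int_0^td\tau/\lambda(\tau)$ satisfies $\chi(\alpha*\beta)=\chi(\alpha)+\chi(\beta)$. Its range is an open interval containing $0$ and closed under addition, so $\chi$ is a rescaling. Now (12) gives (9) with $\psi=\chi^{-1}$. ∎

Let $N_F(s)$ be the common kernel of the differentials of all functions $s\mapsto R_F(\gamma s,\eta)$, where $\gamma$ is a word and $\eta\in\mathbb R^3$. This is an invariant foliation. By (3) and (11), every decomposition $F=A\circ G$ with $a\ge1$ satisfies

$$N_F=(d\pi_G)^{-1}N_A\supset W_G.\tag{13}$$

**Lemma 3.** *A regular element $A$ of positive memory is prime and not parallel if and only if $N_A=0$.*

*Proof.* If $A$ is parallel, $N_A$ is the whole space. If $A$ is not prime, $N_A\ne0$ by (13). If $A$ is not parallel and $N_A\ne0$, then $N_A$ is a proper invariant foliation by Lemma 2, and Lemma 1(b) decomposes $A$. ∎

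**Theorem 2.** *Let $F=m_r\circ\cdots\circ m_1$, where all elements are regular of positive memory, and $m_2,\dots,m_r$ are prime and not parallel.*

*(a) Every representation of $F$ by regular elements with the same memories is equivalent to this one.*

*(b) If $m_1$ is also prime, every representation of $F$ by regular elements of positive memory is obtained from this one by merging neighbors and rescaling. In particular, $F$ determines the number of its prime elements, their memories and, up to rescalings, the elements themselves.*

*Proof.* Let $r\ge2$ and $F=C\circ H$, where $C,H$ are regular and $C$ has positive memory. By Lemma 3 and (13),

$$W_H\subset N_F=W_{G_{r-1}}.$$

Lemma 1(a) gives $G_{r-1}=E\circ H$ with $E$ regular. In case (a), take $H=\tilde G_{r-1}$. Then $E$ has memory zero, and induction on $r$ applies. In case (b), induction shows that every such $H$ of positive memory is a rescaled $G_j$. ∎

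*Remark 2:* Prime nonparallel elements form an open dense set among regular elements of any memory $a\ge1$, in the topology of locally uniform $C^1$ convergence. For openness, note that $N_A=0$ is witnessed by $a$ independent differentials at one point. For density, take $a$ rectangles at one state whose fourth corners are distinct from each other and from the remaining corners. Perturb $A$ near these fourth corners, changing its gradients there but not its values. The map from $s$ to a fourth corner is an immersion, since it contains $T_{y'}s$. The differentials $dR_A(s,\eta_i)$ can therefore be changed arbitrarily and made independent.

We now describe all ambiguities for regular elements of memory one. Suppose that $A\circ B=C\circ D$, where $D$ is not a rescaled $B$. Elements of memory one are prime, so $A$ is parallel by Theorem 2. By (11) and Lemma 2, $C$ is parallel with the same $\psi$. After rescaling $D$, we can write

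$$A=\psi(a_0(u_0)+a_1(u_1)),\qquad C=\psi(v_0+h(v_1)),\tag{14}$$

with rescalings $a_0,a_1,h$. The equality of the two cascades becomes

$$a_0(B(x_0,x_1))-D(x_0,x_1)=h(D(x_1,x_2))-a_1(B(x_1,x_2)).$$

Both sides must equal a function $\rho(x_1)$, which is not constant because $D$ is not a rescaled $B$. Therefore

$$D(x,x')=a_0(B(x,x'))-\rho(x'),\qquad h(D(x,x'))=a_1(B(x,x'))+\rho(x).\tag{15}$$

Conversely, let $A$ have the form in (14), and let a regular $B$ satisfy

$$a_1(B(x,x'))+\rho(x)=h\big(a_0(B(x,x'))-\rho(x')\big)\tag{16}$$

for a rescaling $h$ and a nonconstant $C^1$ function $\rho$. Define $C,D$ by (14) and (15). The two equations in (15) show that $D$ is regular. It is not a rescaled $B$, and $A\circ B=C\circ D$. We call such a pair $A,B$ *exchangeable*, and its replacement by $C,D$ an *exchange*.

**Theorem 3.** *Two chains of regular elements of memory one have the same input-output map if and only if they are connected by rescalings and exchanges of neighbors. In particular, such a chain is unique up to equivalence, among chains of this kind, if and only if no pair of neighbors is exchangeable.*

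*Proof.* Only necessity remains to be shown. Both chains have the same length $L$, and we use induction on $L$. Let $G=G_{L-1}$ and $H=\tilde G_{L-1}$. If $W_G=W_H$, Lemma 1(a) reduces the problem to length $L-1$.

Otherwise, $W=W_G\cap W_H$ is an invariant foliation of dimension $L-2$. By Lemma 1, $W=W_E$, $G=B\circ E$ and $H=D\circ E$, where $B,D$ have memory one. For $L=2$, take $E$ to be the identity. The foliations $W\cap W_{G_j}$ increase from $0$ to $W$ in steps of dimension at most one. By Lemma 1 again, $E$ is a chain of elements of memory one.

The induction hypothesis connects the given chain for $G$ to this chain followed by $B$. It likewise connects the given chain for $H$ to this chain followed by $D$. Finally, $m_L\circ B=\tilde m_L\circ D$ is an exchange, up to rescaling. ∎

**Example 1.** Let $e$ be any increasing rescaling. The element $B(x,x')=x'+e(x+x')$, followed by the filter $u_0+u_1$, has the output

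$$x_1+x_2+e(x_0+x_1)+e(x_1+x_2).$$

The same output is produced by the filter $x+x'$ followed by the parallel element $e(v_0)+v_1+e(v_1)$. Thus even an element of memory one followed by a linear system can have a second, inequivalent realization. The two realizations correspond to the two allocations of the zeros.

## 5. Recovering the Elements from Noisy Data

Let $r\ge2$ and the memories $d_1,\dots,d_r\ge1$ be known. Put $L=\sum_jd_j$ and $d=\max_jd_j$. We observe $X_{1-L},\dots,X_n$ and

$$Y_i=F(X_i,\dots,X_{i-L})+Z_i,\qquad i=1,\dots,n,\qquad F=m_r\circ\cdots\circ m_1.\tag{17}$$

The inputs are i.i.d., with an unknown density which is continuous and positive on $\mathbb R$. The noise is i.i.d., independent of the input, and $Ee^{tZ_i}\le e^{\sigma^2t^2/2}$ for all $t$.

Fix $p>2$ and $b>1$, and let $k$ be the largest integer below $p$. Let $\mathcal M$ be the set of cascades in which each element satisfies these conditions:

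- $|m_j(0)|$ and all derivatives of orders $1,\dots,k$ are bounded by $b$;
- the derivatives of order $k$ are $(p-k)$-Hölder with constant $b$;
- $|\partial m_j/\partial u_0|\ge1/b$ and $|\partial m_j/\partial u_{d_j}|\ge1/b$.

These elements are regular. The set $\mathcal M$ is compact under locally uniform $C^2$ convergence, which is the topology used below.

To compare cascades, we must fix the scales of the hidden signals. For $G$ of memory $g$, let $G^{-1}(v;\xi)$ be the solution $x$ of $G(x,\xi)=v$. Call $G$ *normalized* if

$$\int_{[0,1]^g}G^{-1}(v;\xi)\,d\xi=v\quad\text{for all }v.\tag{18}$$

For a cascade in $\mathcal M$ and $0<j<r$, let $\varphi_j(v)$ be this integral for $G_j$. Then $\varphi_j$ is a bi-Lipschitz rescaling, and $\varphi_j\circ G_j$ is normalized. With $\varphi_0$ and $\varphi_r$ the identity, put

$$m_j^\circ=\varphi_j\circ m_j\circ\varphi_{j-1}^{-1}.$$

These elements depend continuously on the cascade, and are the same for equivalent cascades. For $\ell>0$, our loss is

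$$\Delta_\ell(\tilde m,m)=\sum_{j=1}^r\int_{[-\ell,\ell]^{d_j+1}}(\tilde m_j^\circ-m_j^\circ)^2\,du.$$

Prior information is expressed by a closed set $\mathcal C\subset\mathcal M$. Suppose that, in the distance $\sup_xe^{-|x|}|F(x)-\tilde F(x)|$, the set $\mathcal C$ has $\varepsilon$-nets $\mathcal C(\varepsilon)\subset\mathcal C$ with

$$\log|\mathcal C(\varepsilon)|\le K\varepsilon^{-\alpha}.\tag{19}$$

This always holds with $\alpha=(d+1)/p$. To see this, note that all hidden signals are $O(1+|x|)$ and all elements are Lipschitz. It therefore suffices to approximate each element within a constant times $\varepsilon e^{\kappa|u|}$, for a small fixed $\kappa>0$. A Hölder ball of order $p$ and radius $\varrho$ on a unit cube in $\mathbb R^{d+1}$ has uniform $\delta$-entropy at most $K(\varrho/\delta)^{(d+1)/p}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). On a cube at distance $t$ from the origin, use $\varrho=O(1+t)$ and $\delta=\varepsilon e^{\kappa t}$. The sum over all cubes converges, which gives (19). If every element is a sum of functions of single arguments, the same reasoning gives $\alpha=1/p$.

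Let $(\mathbf X_i,Y_i')$, $i=1,\dots,n'=\lfloor n/(L+1)\rfloor$, be disjoint input windows and the corresponding outputs. With $\varepsilon=n^{-1/(2+\alpha)}$, our estimate is

$$\hat m=\arg\min_{\tilde m\in\mathcal C(\varepsilon)}\ \sum_{i=1}^{n'}e^{-2|\mathbf X_i|}\big(Y_i'-\tilde F(\mathbf X_i)\big)^2.\tag{20}$$

Write $\|F\|^2=E\{e^{-2|\mathbf X_1|}F^2(\mathbf X_1)\}$. This norm dominates, up to a constant, the $L_2$ norm on any cube.

**Theorem 4.** *Let $\mathcal C$ satisfy (19), and let $\mathcal C_0\subset\mathcal C$ be closed. Assume one of the following:*

*(i) in every cascade of $\mathcal C_0$, the elements $m_2,\dots,m_r$ are prime and not parallel;*

*(ii) there are $c\in\mathbb R$ and disjoint sets $\Omega_1,\dots,\Omega_r\subset\mathbb C$ such that, for every cascade of $\mathcal C$, the zeros of $P_j$ at the operating point with input $c$ lie in $\Omega_j$.*

*Then, for every $\ell$, there is a constant $K_\ell$ such that*

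$$\Delta_\ell(\tilde m,m)\le K_\ell\|\tilde F-F\|^2\qquad\text{for all }m\in\mathcal C_0,\ \tilde m\in\mathcal C.\tag{21}$$

*Moreover,*

$$\sup_{m\in\mathcal C_0}E\,\Delta_\ell(\hat m,m)=O(n^{-2/(2+\alpha)}).\tag{22}$$

*In particular, the rate $O(n^{-2p/(2p+d+1)})$ is attained, and $O(n^{-2p/(2p+1)})$ is attained when all elements in $\mathcal C$ are additive.*

The proof rests on the following lemma, proved in Appendix B. For a sequence of functions, $O(\varepsilon_\nu)$ will mean that their $L_2$ norms on every fixed cube are $O(\varepsilon_\nu)$.

**Lemma 4.** *Let $A,G$ be regular $C^2$ elements of positive memories. Suppose that $N_A=0$, or that at some operating point of $A\circ G$ the linearizations of $A$ and $G$ have no common zero. Let $A_\nu,\tilde A_\nu\to A$ and $G_\nu,\tilde G_\nu\to G$ be sequences of regular $C^2$ elements with these memories, where $G_\nu,\tilde G_\nu$ are normalized. If $\varepsilon_\nu>0$ and*

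$$\tilde A_\nu\circ\tilde G_\nu-A_\nu\circ G_\nu=O(\varepsilon_\nu),$$

*then $\tilde G_\nu-G_\nu=O(\varepsilon_\nu)$ and $\tilde A_\nu-A_\nu=O(\varepsilon_\nu)$.*

*Proof of Theorem 4.* If (21) fails, there are pairs with losses $\Delta^{(\nu)}>\nu\|\tilde F_\nu-F_\nu\|^2$. Put $\varepsilon_\nu=(\Delta^{(\nu)}/\nu)^{1/2}$. The losses are bounded, so $\varepsilon_\nu\to0$. Along a subsequence, the pairs converge to two cascades, in $\mathcal C_0$ and $\mathcal C$, with the same input-output map.

These limits are equivalent, by Theorem 2(a) in case (i) and by Theorem 1 in case (ii). The two sequences of normalized elements therefore have the same limit. Apply Lemma 4 to the normalized decompositions $G_j=m_j\circ G_{j-1}$, for $j=r,r-1,\dots,2$. Its hypothesis follows from Lemma 3 in case (i), and from the disjointness of the $\Omega_j$ in case (ii). We obtain $\Delta^{(\nu)}=O(\varepsilon_\nu^2)=O(\Delta^{(\nu)}/\nu)$, a contradiction.

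It remains to bound the prediction error. For a candidate $\tilde F$, let $f_i=e^{-|\mathbf X_i|}(\tilde F-F)(\mathbf X_i)$. These variables are uniformly bounded. The excess of the $i$th term of (20) over its value at $F$ is

$$\mathcal E_i=f_i^2-2f_ie^{-|\mathbf X_i|}Z_i',$$

where $Z_i'$ is the noise in $Y_i'$. For a sufficiently small fixed $\lambda>0$,

$$Ee^{-\lambda\mathcal E_i}\le Ee^{-3\lambda f_i^2/4}\le e^{-\lambda\|\tilde F-F\|^2/2}.$$

Independence of the windows and Jensen's inequality give

$$E\max_{\mathcal C(\varepsilon)}\Big\{\frac{n'}2\|\tilde F-F\|^2-\sum_i\mathcal E_i\Big\}\le\frac{\log|\mathcal C(\varepsilon)|}{\lambda}.$$

At $\hat m$, the sum $\sum_i\mathcal E_i$ is no larger than at the net point nearest to $m$, where its mean is at most $n'\varepsilon^2$. Hence

$$E\|\hat F-F\|^2\le2\varepsilon^2+\frac{2K\varepsilon^{-\alpha}}{\lambda n'}=O(n^{-2/(2+\alpha)}).$$

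Together with (21), this yields (22). ∎

The exponent for general elements cannot be improved, even locally.

**Theorem 5.** *Let the noise be Gaussian with positive variance. Let $m$ satisfy the conditions defining $\mathcal M$ with a constant smaller than $b$, and let $\mathcal U$ be a neighborhood of $m$ in $\mathcal M$. For all sufficiently large $\ell$, the minimax risk over $\mathcal U$ under the loss $\Delta_\ell$ is at least a positive constant times $n^{-2p/(2p+d+1)}$ for large $n$.*

*Proof.* Choose $j$ with $d_j=d$. In the integrals defining the rescalings $\varphi_i$, all delayed inputs lie in $[0,1]$. The last argument of $m_j$ therefore stays in a bounded set. Choose a unit cube in $\mathbb R^{d+1}$ whose last coordinate avoids this set. Perturbing $m_j$ in this cube changes none of the $\varphi_i$.

Put $\tau=n^{-1/(2p+d+1)}$. Place in the cube $J\asymp\tau^{-d-1}$ disjoint translates of a smooth bump of width $\tau$ and height $\beta\tau^p$, and add any subset of them to $m_j$. For small $\beta$ and large $n$, all resulting cascades lie in $\mathcal U$.

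By the Varshamov–Gilbert bound, there are at least $2^{J/8}$ subsets, any two of which differ in at least $J/8$ bumps. Since the $\varphi_i$ are bi-Lipschitz, their mutual losses are at least a constant times $\beta^2\tau^{2p}$ when $\ell$ is large. The input-output maps differ uniformly by $O(\beta\tau^p)$. The Kullback–Leibler divergences are thus $O(n\beta^2\tau^{2p})=O(\beta^2J)$. For small $\beta$, they are below one tenth of the logarithm of the number of subsets. Fano's method (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5) then bounds the risk below by a constant times $\tau^{2p}$. ∎

*Remark 3:* By Remark 2, condition (i) holds on an open dense set. On a small closed neighborhood of any cascade which satisfies (i) and the hypothesis of Theorem 5, the upper and lower bounds match. Condition (ii) admits linear filters and parallel elements at every position. For inputs with a positive continuous density on $(0,\infty)$, the results apply with $\log X_n$ as the input.

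## 6. Concluding Remarks

An arbitrary function of the $L+1$ inputs in (17), of smoothness $p$, can be estimated only at the rate $n^{-2p/(2p+L+1)}$. Under either condition of Theorem 4, the total memory $L$ is replaced by the memory of a single element, and this holds for the hidden elements themselves. The constants may depend on the length of the cascade.

Some problems remain open. Theorem 1 covers recursive blocks and restricted input ranges, but the rates are proved only for finite memory and inputs of full support. Theorem 3 lists all ambiguities only for chains of elements of memory one. Finally, the estimate (20) searches a large finite set, and we make no claim about its computational efficiency.

## Appendix A

We prove Lemma 1(b). For a two-sided input $x$, consider the perturbations $v$ which leave the output unchanged to first order. Let $V(x)$ consist of those whose state perturbation lies in $W$ at one time, and hence, by (2), at all times. Its dimension is $w$.

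The restriction of $V(x)$ to $k\le L$ consecutive times is a projection of $W(s)$, for any state $s$ covering these times. Using the two extreme positions of this state, we see that the restriction depends only on the $k$ inputs at these times.

We first show that any $w$ consecutive values are free coordinates on $V(x)$. Let $k$ be the largest number such that the restriction to $k$ consecutive times is always onto $\mathbb R^k$. Suppose that $k<w$. Let $\mathcal Z\subset\mathbb R^{k+1}$ be the nonempty set of input windows on which the restriction is not onto. Let $\hat{\mathcal Z}$ be the set of states whose $k+1$ newest coordinates lie in $\mathcal Z$.

For $\theta\in\mathbb R^{L-k-1}$, these coordinates become the oldest ones of $T_\theta s$, while $\theta$ parametrizes the others. Write $W=\ker d\Psi$ near the point $T_\theta s|_{\theta=0}$. Then $s\in\hat{\mathcal Z}$ if and only if $\theta\mapsto\Psi(T_\theta s)$ has rank less than $L-w$ at $\theta=0$. By invariance, this map is unchanged near $\theta=0$ when $s$ moves slightly along its leaf. Thus $\hat{\mathcal Z}$ is a union of leaves, and so is $\bigcup_yT_y^{-1}\hat{\mathcal Z}$.

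The last set consists of the states whose $k$ newest coordinates can be continued to a window in $\mathcal Z$. Each leaf projects submersively on these $k$ coordinates. Hence the windows of length $k$ which can be so continued form an open set with an open complement, and all of them can be continued. There is therefore an input whose windows of length $k+1$ ending at times $n\ge1$ all lie in $\mathcal Z$. For this input, each $v_n$, $n\ge1$, is determined by the preceding $k$ values. So $w\le k$, a contradiction.

It follows that the restriction of $V$ to $w+1$ consecutive times is a field of hyperplanes $\Sigma$ on $\mathbb R^{w+1}$, transverse to the first and last coordinate directions.

Given $\xi^*\in\mathbb R^w$, take a state whose $w$ newest coordinates are $\xi^*$. On a ball $O$ around $\xi^*$, there is a $C^1$ map $\sigma$ into the leaf of this state such that the $w$ newest coordinates of $\sigma(\xi)$ are $\xi$. Define

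$$G_O(x_0,\xi)=F(x_0,\sigma(\xi)),\qquad(x_0,\xi)\in\mathbb R\times O.$$

This is a diffeomorphism of $\mathbb R$ in $x_0$, and $\ker dG_O=\Sigma$ by the definition of $V$.

Over the intersection of two balls, the level sets of two such functions are connected graphs tangent to $\Sigma$. The functions therefore differ by a rescaling. Hence any one of them can be continued along every path in $\mathbb R^w$. Since $\mathbb R^w$ is simply connected, we obtain a $C^1$ function $G$ on $\mathbb R^{w+1}$ which is a diffeomorphism in $x_0$ and has $\ker dG=\Sigma$.

By symmetry, there is a function $G'$ with $\ker dG'=\Sigma$ which is a diffeomorphism in $x_w$. Both functions have connected level sets, so they differ by a rescaling. Thus $G$ is regular.

The perturbations annihilated by the linearization of $G$ along $x$ form a $w$-dimensional space containing $V(x)$, and hence equal to it. Consequently, $F$ is constant on the connected fibers of $(x_0,\dots,x_L)\mapsto(u_0,\dots,u_{L-w})$. By (1), $F=A\circ G$ with $A$ regular, and $W=W_G$. ∎

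## Appendix B

We prove Lemma 4. Let $a,g$ be the memories of $A,G$, and let $L=a+g$. Partial inverses and state maps converge in $C^2$ on compact sets along with the elements. All changes of variables below therefore have Jacobians bounded above and below on compact sets, uniformly in $\nu$.

For the cascade $A_\nu\circ G_\nu$, use the state coordinates

$$s=(u,\xi),\qquad u=\pi_{G_\nu}(s),\qquad\xi=(x_{a+1},\dots,x_L).$$

Its state maps $T_{\nu,y}$ act on triples $t=(u,\xi,\xi')$, because the images of $(u,\xi)$ and $(u,\xi')$ have the same first component. The symbols $T_y,S_y$ refer to the limiting cascade. Put $\tilde\pi_\nu=\pi_{\tilde G_\nu}$ and

$$D_\nu(t)=\tilde\pi_\nu(u,\xi)-\tilde\pi_\nu(u,\xi').$$

Our main task is to show that $D_\nu=O(\varepsilon_\nu)$.

Solving for the newest input shows that $\tilde T_{\nu,y}s-T_{\nu,y}s=O(\varepsilon_\nu)$ as a function of $(y,s)$. By (3),

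$$\tilde\pi_\nu(T_{\nu,y}s)=\tilde S_{\nu,y}(\tilde\pi_\nu s)+O(\varepsilon_\nu).$$

Subtract this relation at two states, apply the mean value formula, and iterate. For $\theta$ of any fixed length, we obtain, as functions of $(\theta,t)$,

$$D_\nu(T_{\nu,\theta}t)=M_\nu(\theta,t)D_\nu(t)+O(\varepsilon_\nu).\tag{B.1}$$

The matrices $M_\nu(\theta,t)$ converge locally uniformly to the invertible matrices $DS_\theta(u)$.

Let $J=(-1,1)^{a+2g}$ and $\delta_\nu=\varepsilon_\nu+\|D_\nu\|_{L_2(J)}$. Any triple with $\xi=\xi'$ is steered to the origin by some $T_\theta$, $\theta\in\mathbb R^L$. For nearby triples and nearby $\theta$, the image under $T_{\nu,\theta}$ lies in $J$ when $\nu$ is large. By (B.1), $D_\nu=O(\delta_\nu)$ in a neighborhood of each such triple.

For a general triple, put $\xi_i=\xi+i(\xi'-\xi)/K$ and write

$$D_\nu(u,\xi,\xi')=\sum_{i=0}^{K-1}D_\nu(u,\xi_i,\xi_{i+1}).$$

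On a fixed cube and for large $K$, all triples on the right lie in finitely many of those neighborhoods. The maps $(\xi,\xi')\mapsto(\xi_i,\xi_{i+1})$ are linear and invertible. Hence $D_\nu=O(\delta_\nu)$ on every cube.

Suppose that $\varepsilon_\nu/\delta_\nu\to0$ along a subsequence, and put $f_\nu=D_\nu/\delta_\nu$. Then $\|f_\nu\|_{L_2(J)}\to1$, and

$$f_\nu(t)=\Phi_\nu(u,\xi)-\Phi_\nu(u,\xi'),\qquad\Phi_\nu(u,\xi)=\int_{[0,1]^g}f_\nu(u,\xi,\xi')\,d\xi'.$$

The $\Phi_\nu$ are locally bounded in $L_2$, so we may assume that they converge weakly on every cube.

Let $\kappa$ be a smooth compactly supported probability density on $\mathbb R^L$. Solving (B.1) for $D_\nu(t)$ and averaging over $\theta$ gives

$$f_\nu(t)=\Psi_\nu(u,\xi)-\Psi_\nu(u,\xi')+o(1)$$

locally in $L_2$, where

$$\Psi_\nu(s)=\int\kappa(\theta)\,DS_\theta(u)^{-1}\Phi_\nu(T_{\nu,\theta}s)\,d\theta.$$

Since $\theta\mapsto T_{\nu,\theta}s$ is a diffeomorphism, this equals $\int K_\nu(s,s')\Phi_\nu(s')\,ds'$. The kernels converge locally uniformly to a $C^1$ kernel. Their supports in $s'$ are uniformly bounded when $s$ is bounded. Therefore $\Psi_\nu$ converges pointwise and locally boundedly to a $C^1$ function $\Psi$.

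Thus $f_\nu$ converges locally in $L_2$ to $f(t)=\Psi(u,\xi)-\Psi(u,\xi')$, and $\|f\|_{L_2(J)}=1$. Passing to the limit in (B.1), we get

$$f(T_yt)=DS_y(u)f(t)\qquad\text{for all }y,t.\tag{B.2}$$

The corresponding identity follows for every word. We now show that either hypothesis of the lemma forces $f=0$.

Suppose that $N_A=0$. Fix $t$ and $\eta$, and let $\bar y=R_A(u,\eta)$. By (10) and (11), the words $T_{\bar y}T_{y''}^{-1}T_y$ and $T_{y'}$ agree at $t$. Hence, with $\bar y$ held fixed,

$$D(S_{\bar y}S_{y''}^{-1}S_y)(u)f(t)=DS_{y'}(u)f(t).$$

On the other hand, differentiate identity (10) for $A$ in the direction $f(t)$. This gives the same equation with one additional term, namely $dR_A(u,\eta)f(t)$ times the nonzero vector $\partial S_{\bar y}/\partial\bar y$. So $dR_A(u,\eta)f(t)=0$. Applying this at the image of $t$ under any word, and using (B.2), we find that $f(t)\in N_A(u)=0$.

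Suppose instead that the linearizations have no common zero. Put $\Lambda=\partial\Psi/\partial\xi$. Differentiating (B.2) in $\xi$ gives

$$\Lambda(T_ys)\,DT_y(s)|_{W_G}=DS_y(u)\,\Lambda(s).\tag{B.3}$$

The constant state at the operating point is fixed by $T_y$, where $y$ is the constant output. There, the eigenvalues of $DT_y|_{W_G}$ and $DS_y$ are the reciprocals of the zeros of the linearizations of $G$ and $A$, respectively. These spectra are disjoint, so $\Lambda$ vanishes at that state. Every state can be reached from it, and (B.3) gives $\Lambda\equiv0$. Again $f=0$.

This contradiction proves that $D_\nu=O(\varepsilon_\nu)$. Averaging its last component over $\xi'\in[0,1]^g$, we obtain functions $\phi_\nu$ such that

$$\tilde G_\nu(G_\nu^{-1}(v;\xi),\xi)=\phi_\nu(v)+O(\varepsilon_\nu).\tag{B.4}$$

The $\phi_\nu$ are locally bounded, uniformly in $\nu$. Applying $\tilde G_\nu^{-1}(\cdot\,;\xi)$ gives

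$$G_\nu^{-1}(v;\xi)=\tilde G_\nu^{-1}(\phi_\nu(v);\xi)+O(\varepsilon_\nu).$$

Integrate over $\xi\in[0,1]^g$. By (18), $\phi_\nu(v)=v+O(\varepsilon_\nu)$, and then (B.4) yields $\tilde G_\nu-G_\nu=O(\varepsilon_\nu)$. Finally,

$$(\tilde A_\nu-A_\nu)\circ G_\nu=(\tilde A_\nu\circ G_\nu-\tilde A_\nu\circ\tilde G_\nu)+(\tilde A_\nu\circ\tilde G_\nu-A_\nu\circ G_\nu)=O(\varepsilon_\nu).$$

The change of variables (1) gives $\tilde A_\nu-A_\nu=O(\varepsilon_\nu)$. ∎
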